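# Perfect Sampling for Discrete Total Variation and Convex Priors: How Many Grey Levels Are Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov Random Fields with convex data terms and convex pairwise priors can be minimized exactly by graph cuts. Sampling them is harder, since with two grey levels they include the low temperature Ising model. We show that this obstruction disappears once the quantization is fine enough. Consider $n$ sites, $L$ grey levels and a prior whose total slope at each site is at most $\beta$ per grey level, so that $B=\beta L$ measures the regularization over the whole dynamic range. On any graph and for any convex data terms, if $L\ge CB^2$, coupling from the past with the ordinary Gibbs sampler returns an exact sample after at most $Ce^{CB}n\log^2(nL)$ expected updates. If instead the data terms have second differences at least $\sigma^{-2}$, with $\beta\le c$ and $\sigma\le e^{c/\beta}$, then $L$ is arbitrary and $e^{CB}$ is replaced by $1+\beta^2\sigma^2$, up to logarithms. Here $c$ and $C$ are universal constants. Total variation on complete graphs shows that the exponents in both conditions are optimal. The main tool is a covariance inequality for integer-valued convex models whose error is exponentially small in $1/\beta$ and independent of $n$.

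**Keywords:** total variation, convexity, Markov Random Fields, perfect sampling, Gibbs sampler, hyperparameter estimation

## 1. Introduction

Many image restoration models, including total variation (TV) and the $L^p+L^q$ family with $p,q\ge1$, have an energy of the form

$$E(u)=\sum_s f_s(u_s)+\sum_{(s,t)}V_{st}(u_s-u_t),\qquad u_s\in\mathcal L=\{0,\dots,L-1\},\tag{1}$$

where all $f_s$ and $V_{st}$ are convex. Darbon and Sigelle [5] minimize such energies exactly through their level sets. They conclude by raising the search for a class of models that can be sampled perfectly, with a view to fast hyperparameter estimation. This paper gives such a class.

The Gibbs distribution $\mu\propto e^{-E}$ is monotone, so coupling from the past [20] is always correct. The difficulty is its running time. For $L=2$, (1) is a ferromagnetic Ising model with arbitrary fields, whose partition function is as hard to approximate as the number of independent sets of a bipartite graph [13]. With more levels and TV at low temperature, the Gibbs sampler can be exponentially slow on the square grid [3].

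Known positive results cover weak interactions [6, 11], one-dimensional signals [18] and real-valued Gaussian priors [12, 22]. Let $\beta$ bound the total slope of the prior at a site, and let $\sigma$ be the noise level. Weak interaction then means that $\beta\sigma$ or $\beta L$ is small, so that the prior has little effect. We know of no earlier near-linear bound for integer-valued TV models on general graphs beyond this regime.

First we prove a covariance inequality. For real grey levels, invariance of the prior under infinitesimal translations controls sums of covariances [15]. For integer grey levels only unit translations are available. We show that they determine the infinitesimal response up to an error $e^{-c/\beta}$, even when the data terms have kinks and the range has walls. For quadratic priors, a Gaussian transform is a classical way to turn integrality into an exponentially small perturbation [14]. Our argument needs no such transform of the prior.

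Then we obtain perfect sampling in near-linear time on every graph (Theorem 1). It holds for arbitrary convex data terms when $\beta^2L\le c$. It also holds for data terms of curvature at least $\sigma^{-2}$ when $\beta\le c$ and $\sigma\le e^{c/\beta}$. The first case covers $L^1$+TV, inpainting and the prior itself, and it yields a near-linear algorithm for approximate maximum likelihood estimation of the regularization weight.

Last we show that the exponents in the two conditions cannot be improved on general graphs (Theorem 2).

Section 2 fixes notation. Section 3 presents the covariance inequality, Section 4 the sampling results and Section 5 the lower bound. The longer proofs are in the Appendices.

## 2. Recalls

The set of sites $S$ has $n\ge2$ elements, and the temperature is absorbed in $E$. A function on integers is convex if its second differences are nonnegative. We extend each $V_{st}$ linearly to a convex function on $\mathbb Z$ and put $V_{ts}(k)=V_{st}(-k)$. Throughout the paper $\beta>0$ and $\beta_{st}=\beta_{ts}\ge0$ satisfy

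$$|V_{st}(k+1)-V_{st}(k)|\le\beta_{st},\qquad \sum_t\beta_{st}\le\beta\quad\forall s\in S.\tag{2}$$

The number of neighbors is not restricted. For TV one has $V_{st}(k)=\beta_{st}|k|$. The letters $c,C$ denote positive universal constants, which may change from line to line.

Images are ordered site by site, and "increasing" means non-decreasing. We write $\nu\preceq\nu'$ if $\nu(F)\le\nu'(F)$ for every bounded increasing $F$. We use two classical facts on finite distributive lattices (see [1] for distributions with zeros).

- *Holley's inequality* [16]. If $\nu'(k\vee l)\,\nu(k\wedge l)\ge\nu'(k)\,\nu(l)$ for all $k,l$, then $\nu\preceq\nu'$.
- *The FKG inequality* [9]. If this condition holds with $\nu'=\nu$, increasing functions have nonnegative covariance under $\nu$.

By convexity of the $V_{st}$, the FKG inequality applies to every model (1).

An *update* of the Gibbs sampler picks a uniform site and redraws its value from the local conditional law, by applying the quantile function to a uniform random number. Chains driven by the same randomness stay ordered. *Coupling from the past* (CFTP) runs the top and bottom chains from times $-1,-2,-4,\dots$, reusing the randomness, until they agree at time $0$. Their common value has law exactly $\mu$ [20]. If the two chains agree after $N$ updates with probability at least $3/4$, the expected cost is $O(N)$ updates.

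## 3. A Covariance Inequality for Integer Grey Levels

### 3.1. Adding a Gaussian Observation

Let $\varepsilon_0$ be a small universal constant, chosen in Appendices A and B, and put

$$\tau=\lfloor\varepsilon_0/\beta\rfloor .$$

We assume that $\beta$ is small enough for $\tau$ to exceed a large universal constant. In particular $\varepsilon_0/2\le\beta\tau\le\varepsilon_0$.

Let each $g_s$ be convex on $\mathcal L$ and equal to $+\infty$ elsewhere. For $y\in\mathbb R^S$ define

$$\mu_y(u)\propto\exp\Big(-\sum_s g_s(u_s)-\sum_s\frac{(u_s-y_s)^2}{2\tau^2}-\sum_{(s,t)}V_{st}(u_s-u_t)\Big).\tag{3}$$

Let $a_s$ be a minimizer of $g_s(k)+(k-y_s)^2/2\tau^2$. The next two lemmas, proved in Appendix A, say that (3) is weakly interacting.

**Lemma 1.** *Let $p(k)\propto\exp(-g_s(k)-(k-y_s)^2/2\tau^2-\varphi(k))$, where $\varphi$ is $(2/\tau)$-Lipschitz. For every $A>0$,*
$$\sum_kp(k)\,e^{A|k-a_s|/\tau}\le C_A,$$
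*where $C_A$ depends only on $A$.*

**Lemma 2.** *After $N$ updates of the Gibbs sampler for $\mu_y$, the expected $\ell^1$ distance between the top and bottom chains is at most $nLe^{-N/2n}$.*

### 3.2. From Unit Shifts to Infinitesimal Shifts

Fix $s$ and $y$, and let $M(\theta)=\mu_{y+\theta\mathbf 1}(u_s)$. Then

$$M'(0)=\tau^{-2}\sum_t\operatorname{Cov}_{\mu_y}(u_s,u_t).$$

We call $G_s(y)=1-(M(1)-M(0))$ the *deficit* at $s$. It measures how far the image lags behind a unit shift of the observation.

**Proposition 1.** *There is a universal $c_*>0$ such that, with $\delta=e^{-c_*\tau}$, for all $s$ and $y$,*

$$G_s(y)\ge0\qquad\text{and}\qquad \tau^{-2}\sum_t\operatorname{Cov}_{\mu_y}(u_s,u_t)\le1-\tfrac12G_s(y)+\delta .\tag{4}$$

The leading constant $1$ is essential: any larger constant would confine Section 4 to weak regularization.

The proof is in Appendix C. It uses Sheffield's cluster swapping [21] to write the deficit as a *positive* mixture of slowly varying analytic functions of $\theta$. Newton's formula recovers a derivative from unit differences, and it preserves the positivity of all but an exponentially small part of this mixture.

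## 4. Perfect Sampling of Convex Models

We consider two assumptions on the model (1)–(2), each with its own cost factor $\Lambda$.

**A1.** $\beta^2L\le c$. In this case $\Lambda=e^{C\beta L}$.

**A2.** $\beta\le c$, and all second differences of the $f_s$ are at least $\sigma^{-2}$, where $\sigma\le e^{c/\beta}$. In this case $\Lambda=1+\beta^2\sigma^2$.

### 4.1. A Contraction

Let $0\le m\le1/(2\tau^2)$ be such that every $g_s(k)=f_s(k)-mk^2/2$ is convex on $\mathcal L$. Put $\alpha=1-m\tau^2$ and $\rho=\tau/\sqrt\alpha$. If $u\sim\mu$ and

$$y=\alpha(u+\rho\xi),\tag{5}$$

with $\xi$ an independent standard Gaussian vector, then the law of $u$ given $y$ is $\mu_y$. Hence the operator

$$\mathcal K\Phi(u)=\mathbb E_\xi\,\mu_{\alpha(u+\rho\xi)}(\Phi)$$

preserves $\mu$. Gaussian decompositions of this kind are used in [2, 4, 17]. Here they enter only the analysis.

**Proposition 2.** *Under A1 or A2, with suitable universal constants, there are an admissible $m$, a number $\kappa\in[c/\Lambda,1)$ and a function $\Phi:\mathcal L^S\to\mathbb R$ such that:*

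- *raising one grey level by one increases $\Phi$ by an amount in $[1/2,1]$;*
- *the function $(1-\kappa)\Phi-\mathcal K\Phi$ is increasing.*

The proof is in Appendix D.

### 4.2. The Gibbs Sampler

Freezing the observation can only slow the descent from the top state. The following statement adapts the censoring argument of Peres and Winkler [19]. A related comparison for two-state systems appears in [8].

**Proposition 3.** *Let $\nu$ have an increasing density with respect to $\mu$, and fix a sequence of sites. Let $\nu'$ result from updating these sites for $\mu$. Let $\nu''$ result from drawing $u\sim\nu$, drawing $y$ by (5), and updating the same sites of $u$ for $\mu_y$. Then $\nu'$ has an increasing density and $\nu'\preceq\nu''$.*

The proof is in Appendix E. We can now state the main result.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every convex model (1)–(2) satisfying A1 or A2, CFTP returns an exact sample from $\mu$ after at most*

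$$C\,\Lambda\,n\log^2(nL\Lambda)$$

*updates in expectation. The mixing time of the Gibbs sampler obeys the same bound.*

*Proof.* Let $N_0=\lceil2n\log(32nL/\kappa)\rceil$, and let $\nu_j$ be the law of the top chain after $jN_0$ updates. Its density is increasing, so $\mu\preceq\nu_j$ by the FKG inequality. Put $X_j=\nu_j(\Phi)-\mu(\Phi)$. Proposition 3 and Lemma 2 give

$$X_{j+1}\le\nu_j(\mathcal K\Phi)-\mu(\mathcal K\Phi)+\kappa/32.$$

By Proposition 2, $X_{j+1}\le(1-\kappa)X_j+\kappa/32$. Since $X_0\le nL$, we have $X_j\le1/16$ for $j=\lceil\kappa^{-1}\log(32nL)\rceil$.

Distinct ordered images differ in $\Phi$ by at least $1/2$. Thus at time $jN_0$ the top chain differs from a coupled stationary chain with probability at most $1/8$. The reflection $k\mapsto L-1-k$ preserves the assumptions and gives the same bound for the bottom chain. The two chains therefore agree with probability at least $3/4$. □

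For example, write intensities as $x_s=u_s/(L-1)\in[0,1]$ and consider

$$\sum_sj_s|x_s-v_s|^p+\sum_{(s,t)}b_{st}|x_s-x_t|^q,\qquad p,q\ge1,\quad j_s,b_{st}\ge0 .$$

With $b=q\max_s\sum_tb_{st}$ we may take $\beta=b/(L-1)$. Theorem 1 applies as soon as $L\ge Cb^2$. This number of grey levels does not depend on the size of the image, the observation $v$, the weights $j_s$ or the exponent $p$.

### 4.3. Hyperparameter Estimation

Let $e^{-f_s(k)}$ be the likelihood of the observation at $s$ given level $k$. Normalize $V_{st}(0)=0$, and let $\mathcal R(u)=\sum V_{st}(u_s-u_t)$. Denote by $\ell(\theta)$ the marginal log-likelihood of the observation under the prior proportional to $e^{-\theta\mathcal R}$, for $\theta\in[0,1]$. This function need not be concave.

**Corollary 1.** *Assume A1, and let $B=\beta L$ and $\epsilon>0$. From $O((1+B/\epsilon)^2)$ runs of CFTP one can compute $\hat\theta$ such that $\ell(\hat\theta)\ge\max\ell-\epsilon n$ with probability at least $3/4$.*

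*Proof.* For every $\theta$, both the prior and the posterior satisfy A1. One has $\ell'=\mathbb E_{\rm prior}\mathcal R-\mathbb E_{\rm post}\mathcal R$ and $|\mathcal R|\le nB/2$.

Cut $[0,1]$ into $J=\lceil64(1+B/\epsilon)^2\rceil$ equal cells. In each cell draw a uniform $\theta$, a prior sample and a posterior sample. The difference of their values of $\mathcal R$, divided by $J$, is an unbiased estimate of the increment of $\ell$ over the cell. By Kolmogorov's inequality, all partial sums are accurate to $\epsilon n/4$ with probability at least $3/4$. Return the grid point with the largest partial sum. The grid itself loses at most $nB/J\le\epsilon n/2$. □

## 5. Optimality of the Two Exponents

One might expect a small $\beta$ to suffice by itself, since every site then fluctuates over many grey levels unless its data term prevents it. This fails already for TV and a constant observation.

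**Theorem 2.** *For every $\epsilon\in(0,1)$ there are arbitrarily small $\beta>0$, each with an integer $L\le\beta^{-2-\epsilon}$ and a number $c'>0$, such that the following holds. On the complete graph take*

$$V_{st}(k)=\frac{\beta|k|}{n-1},\qquad f_s(k)=\frac{(k-(L-1)/2)^2}{2\sigma^2},\qquad \exp(\beta^{-1-\epsilon})\le\sigma\le\infty .$$

*For all large $n$, the mixing time of the Gibbs sampler and the expected cost of CFTP are at least $e^{c'n}$.*

Thus A1 cannot be weakened to $L\le\beta^{-2-\epsilon}$, nor A2 to $\sigma\le\exp(\beta^{-1-\epsilon})$.

The proof is in Appendix F. It shows that the lattice of grey levels can hold the histogram of the image in place against an exponentially small force. The effect is of the same nature as the splitting of separatrices under discretization [10].

## 6. Conclusion

At any fixed regularization strength $B$, every convex pairwise model with at least $CB^2$ grey levels can be sampled exactly with a near-linear number of Gibbs updates. With strongly convex data terms and small $\beta$, the same holds up to a noise level exponential in $1/\beta$. Both exponents are optimal over general graphs.

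We have not optimized the constants, and the proof does not certify the parameter values commonly used with 8-bit images. Our lower bound uses complete graphs, so the planar grid may allow a wider range. We also leave open whether one logarithm can be removed from Theorem 1.

## Appendix

### A. Proofs of Lemmas 1 and 2

For Lemma 1, suppose first that $\varphi=0$. The second differences of $\log p$ are at most $-\tau^{-2}$, and $a_s$ is a mode. Hence, for $j\ge0$,

$$p(a_s+j)=h(j)\,e^{-j(j-1)/2\tau^2}$$

with $h$ non-increasing. The conditional mean of $e^{Aj/\tau}$ given $j\ge0$ is therefore at most its mean under the weights $e^{-j(j-1)/2\tau^2}$. The latter is bounded uniformly in $\tau\ge1$. The other side of $a_s$ is symmetric.

For general $\varphi$, normalize $\varphi(a_s)=0$, so that $|\varphi(k)|\le2|k-a_s|/\tau$. The case just proved bounds the numerator, and Jensen's inequality bounds the normalizing constant from below.

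For Lemma 2, raising $u_t$ by one multiplies the conditional probabilities at $s$ by factors between $e^{-2\beta_{st}}$ and $e^{2\beta_{st}}$. By Lemma 1 the conditional mean moves by at most $C\tau\beta_{st}$. One update thus multiplies the expected distance between two ordered chains by at most $1-(1-C\varepsilon_0)/n$. Choose $\varepsilon_0$ so that $C\varepsilon_0\le1/2$. □

### B. An Expansion Lemma

Let $K\ge1$ be a universal constant, large enough for the applications of Lemma 1 in Appendix C. It does not depend on $\varepsilon_0$. We require $\varepsilon_0\le1/(10K^2)$.

An *admissible system* has at each site $t$ a finite spin space, a probability $\nu_t$, a function $r_t\ge1$ and a complex function $\zeta_t$. It has real pair potentials $U_{st}$, and

$$\nu_t(e^{16r_t})\le K,\qquad|\zeta_t|\le\varepsilon_0r_t,\qquad|U_{st}|\le\tau\beta_{st}(r_s+r_t).$$

For $A\subset S$ and a tree $\mathsf T$ with vertices in $S$, put

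$$Z_A=\int\exp\Big(\sum_{t\in A}\zeta_t-\sum_{(s,t)\subset A}U_{st}\Big)d\nu,\qquad \mathcal T(\mathsf T)=\int\prod_{t\in\mathsf T}e^{14r_t}\prod_{(s,t)\in\mathsf T}4\tau\beta_{st}r_sr_t\;d\nu,$$

where $\nu=\bigotimes\nu_t$. The following is a polymer estimate in the inductive form of [7].

**Lemma 3.** *For every $s$, the sum of $\mathcal T(\mathsf T)$ over trees containing $s$ and at least one edge is at most $4\varepsilon_0K^2$. Moreover $Z_A\ne0$, and $|Z_A/Z_{A\setminus s}-1|\le1/2$ for all $s\in A$.*

*Proof.* Let $Y_d$ be the largest, over roots $s$, of the sum of the weights of trees of depth at most $d$, with an additional factor $r_s$ in the integral. Clearly $Y_0\le K$. Choose the children of the root and drop the requirement that their subtrees be disjoint. This gives

$$Y_{d+1}\le\max_s\nu_s\big(r_se^{14r_s}e^{4\varepsilon_0Y_dr_s}\big),$$

so $Y_d\le K$ by induction. In the same way, the sum in the statement is at most

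$$\nu_s\big(e^{14r_s}(e^{4\varepsilon_0Kr_s}-1)\big)\le4\varepsilon_0K^2 .$$

Next expand $e^{-U}=1+(e^{-U}-1)$ on each edge, and isolate the component $P$ of $s$:

$$Z_A=\sum_{s\in P\subset A}z(P)\,Z_{A\setminus P}.$$

Here $z(P)$ is the integral of $e^{\sum_P\zeta_t}$ times the sum of $\prod(e^{-U}-1)$ over connected graphs on $P$. Every connected graph contains a spanning tree. So this last sum has modulus at most

$$e^{\sum_P|U|}\sum_{\mathsf T}\prod_{\mathsf T}|U|,\qquad\text{where }\sum_P|U|\le\varepsilon_0\sum_Pr_t .$$

It follows that $2^{|P|}|z(P)|\le\sum_{\mathsf T}\mathcal T(\mathsf T)$, summed over the spanning trees of $P$. Also $|z(\{s\})-1|\le\varepsilon_0K$.

By induction on $|A|$, $|Z_{A\setminus P}/Z_{A\setminus s}|\le2^{|P|-1}$. Therefore

$$|Z_A/Z_{A\setminus s}-1|\le\varepsilon_0K+4\varepsilon_0K^2\le1/2.\qquad\square$$

### C. Proof of Proposition 1

Put $R=\varepsilon_0\tau$ and $G(\theta)=1+M(\theta)-M(\theta+1)$. Write $\nabla g_t(k)=g_t(k)-g_t(k-1)$, with the value $-\infty$ for $k\le0$ and $+\infty$ for $k\ge L$. This function is increasing.

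*Step 1: analyticity of $M$.* Let $\nu_t$ be the law of Lemma 1 with $\varphi=0$, and take

$$r_t=1+\frac{|u_t-a_t|}{\tau},\qquad\zeta_t=\frac{\theta_t(u_t-a_t)}{\tau^2},\qquad U_{it}=V_{it}(u_i-u_t)-V_{it}(a_i-a_t).$$

This system is admissible when all $|\theta_t|\le R$. By Lemma 3, the principal logarithm of $Z_S/Z_{S\setminus s}$ is holomorphic there and bounded by $1$. When all $\theta_t=\theta$, its derivative in $\theta_s$ is $(M(\theta)-a_s)/\tau^2$. Cauchy's estimate shows that $M$ is holomorphic and

$$|M(\theta)-a_s|\le C\tau\qquad(|\theta|\le R/2).\tag{6}$$

*Step 2: a positive representation of $G$.* For real $\theta$, take independent images $k$ and $l$ with $k-\mathbf 1\sim\mu_{y+\theta\mathbf 1}$ and $l\sim\mu_{y+(\theta+1)\mathbf 1}$. Then $G(\theta)=\mathbb E_\theta(k_s-l_s)$. The two images have the same prior and the same Gaussian terms. Their remaining data terms are $g_t(k_t-1)$ and $g_t(l_t)$.

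Regard $x_t=(k_t,l_t)$ as one spin, and let $\nu_t$ be its law without the prior at $\theta=0$. Put

$$r_t=1+\frac{|k_t-a_t|+|l_t-a_t|}{\tau},\qquad\zeta_t=\frac{\theta(k_t+l_t-2a_t)}{\tau^2},$$

$$U_{it}=V_{it}(k_i-k_t)+V_{it}(l_i-l_t)-2V_{it}(a_i-a_t).$$

By Lemma 1 this system is admissible for complex $|\theta|\le R$. Call its partition function $Z(\theta)$.

Let $\tilde U_{it}$ be $U_{it}$ with $k_t$ and $l_t$ exchanged, and let $U^*=\max(U,\tilde U)$. Declare each edge *closed* with weight $e^{-U^*}$ or *open* with weight $e^{-U}-e^{-U^*}$. The law of the spins is unchanged. Let $\mathcal C$ be the open cluster of $s$, and let $\omega=(\mathcal C,x_{\mathcal C})$.

By convexity, $U_{it}\ge\tilde U_{it}$ whenever $(k_i-l_i)(k_t-l_t)\le0$. Such an edge is never open, so $k-l$ has constant sign on $\mathcal C$.

Exchanging $k$ and $l$ on $\mathcal C$ preserves all edge weights and Gaussian terms. If $k_s>l_s$, it multiplies the total weight by

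$$\pi(\omega)=\prod_{t\in\mathcal C}e^{\nabla g_t(l_t)-\nabla g_t(k_t)}\in[0,1].$$

Every configuration with $k_s<l_s$ arises exactly once in this way. Hence

$$G(\theta)=\sum_\omega\mathbb P_\theta(\omega)\Psi(\omega),\qquad\Psi=(k_s-l_s)(1-\pi)\,\mathbb 1_{k_s>l_s}\in[0,\tau r_s].\tag{7}$$

The function $\Psi$ does not depend on $\theta$. In particular $G\ge0$.

*Step 3: dependence of $\mathbb P_\theta(\omega)$ on $\theta$.* Put $N=\sum_{t\in\mathcal C}r_t\ge|\mathcal C|$. For $i\in\mathcal C$ and $t\notin\mathcal C$, split

$$U^*_{it}(x_i,x_t)=U^*_{it}\big(x_i,(a_t,a_t)\big)+\phi_{it}(x_t).$$

The first term is at most $\tau\beta_{it}r_i$ in modulus, and $|\phi_{it}|\le\tau\beta_{it}r_t$.

Form a new admissible system as follows. Each site of $\mathcal C$ has a single spin value, with $r=1$ and $\zeta=0$. These sites do not interact with each other, and they interact with the outside through $\phi_{it}$. The outside is unchanged. If $Z^\omega(\theta)$ is its partition function, then

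$$\mathbb P_\theta(\omega)=\nu(x_{\mathcal C})\,I(\omega)\,e^{\sum_{\mathcal C}\zeta_t}\,\frac{Z^\omega(\theta)}{Z(\theta)}.\tag{8}$$

Here $I(\omega)$ does not depend on $\theta$. It is the total weight of the edge states that connect $\mathcal C$, multiplied by the factors $e^{-U^*_{it}(x_i,(a_t,a_t))}$.

Deleting the sites of $\mathcal C$ one at a time reduces both systems to the same one. By Lemma 3, $Z^\omega/Z=e^h$ with $h$ holomorphic and $|h|\le2|\mathcal C|$ on $|\theta|\le R$. Thus

$$\mathbb P_\theta(\omega)=\mathbb P_0(\omega)e^{H_\omega(\theta)},$$

with $H_\omega(0)=0$ and $|H_\omega|\le5N$. The Schwarz lemma gives

$$|H_\omega(\theta)|\le5N|\theta|/R.\tag{9}$$

An open edge has weight at most $(U^*-U)e^{-U}\le4\tau\beta_{it}r_ir_t\,e^{-U}$. Choosing an open spanning tree of $\mathcal C$, we obtain

$$I(\omega)\le e^{2\varepsilon_0N}\sum_{\mathsf T}\prod_{(i,t)\in\mathsf T}4\tau\beta_{it}r_ir_t .$$

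Since $\Psi\le\tau e^N$ and $Z^\omega(0)/Z(0)\le e^{2N}$, formula (8) and Lemma 3 yield

$$\mathbb E_0\big(\Psi e^{10N}\big)\le\tau(K+4\varepsilon_0K^2)\le C\tau.\tag{10}$$

*Step 4: recovering the derivative.* Let $F(\theta)=\theta-M(\theta)+a_s$, and let $\Delta$ be the forward unit difference, so that $\Delta F=G$. Put $J=\lfloor R/20\rfloor$. Differentiating Newton's interpolation formula with nodes $0,\dots,J$ at $0$ gives

$$F'(0)=\sum_{j=0}^{J-1}\frac{(-1)^j}{j+1}\Delta^jG(0)+\frac{(-1)^J}{J+1}F^{(J+1)}(\theta_*)$$

for some $\theta_*\in[0,J]$. By (6) and Cauchy's estimate with radius $9J$, the last term is at most $C\tau9^{-J}$ in modulus. By (7), the sum equals $\mathbb E_0(\Psi\Theta_\omega)$, where

$$\Theta_\omega=1+\sum_{j=1}^{J-1}\frac{(-1)^j}{j+1}\,\Delta^je^{H_\omega}(0).$$

A $j$-th difference at $0$ is an average of the $j$-th derivative over $[0,j]$. Cauchy's estimate with radius $9j$, together with (9), gives

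$$|\Delta^je^{H_\omega}(0)|\le9^{-j}e^{50Nj/R}.$$

If $N\le R/50$, this is at most $3^{-j}$, and so $\Theta_\omega\ge1/2$. In all cases $|\Theta_\omega|\le2e^{5N}$. Hence

$$\Theta_\omega\ge\tfrac12-3e^{10N-R/10}\qquad\text{for every }\omega .$$

Using $\Psi\ge0$ and (10), we conclude that

$$1-M'(0)=F'(0)\ge\tfrac12G(0)-C\tau\big(e^{-R/10}+9^{-J}\big).$$

For large $\tau$ the last term is at most $e^{-c_*\tau}$, with $c_*=\varepsilon_0/20$. This is (4). □

### D. Proof of Proposition 2

Let $e_t$ be the unit vector at $t$. For any $\Phi$,

$$\mathcal K\Phi(u+e_t)-\mathcal K\Phi(u)=\alpha\int_0^1\mathbb E_\xi\big[\tau^{-2}\operatorname{Cov}_{\mu_y}(\Phi,u_t)\big]\,d\theta,\qquad y=\alpha(u+\theta e_t+\rho\xi).\tag{11}$$

**Case A2.** Take $m=\min(\sigma^{-2},1/(2\tau^2))$, $\Phi(u)=\sum_su_s$ and $\kappa=m\tau^2/2$. Then $\kappa\ge c/\Lambda$. If the constant in A2 is small enough, $\sigma^{-2}\ge\delta$, and so $\delta\le\kappa$. By (4), the increment (11) is at most $(1-2\kappa)(1+\delta)\le1-\kappa$, as required.

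**Case A1.** Take $m=0$, so that $g_s=f_s$ on $\mathcal L$, $\alpha=1$ and $\rho=\tau$. The contraction must now come from the deficit.

*One-site estimates.* Fix a site and omit its index. For a convex $\beta$-Lipschitz function $\varphi$ on $\mathbb Z$, put

$$p(k)\propto e^{-g(k)-(k-y)^2/2\tau^2-\varphi(k)},\qquad p'(k)\propto e^{-g(k)-(k-1-y)^2/2\tau^2-\varphi(k-1)} .$$

Let $X-1\sim p$ and $X'\sim p'$ be independent, and let $\gamma=\mathbb E(X-X')$. The ratios $p'(k)/p(k)$ and $p(k-1)/p'(k)\propto e^{\nabla g(k)}$ are increasing. Hence $p\preceq p'\preceq p(\cdot-1)$. Exchanging $X$ and $X'$, as in (7), gives

$$\gamma=\mathbb E\big[(X-X')\big(1-e^{\nabla g(X')-\nabla g(X)}\big);\,X>X'\big].\tag{12}$$

**Lemma 4.** *For each integer $A\ge1$ there is $c_A\in(0,1)$, depending only on $A$, such that either $\gamma\ge c_A$, or both $p([a+A\tau,\infty))\ge c_A$ and $p'((-\infty,a-A\tau])\ge c_A$.*

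*Proof.* Let $T(k)=p([k,\infty))$, and define $T'$ likewise. The numbers $D_k=T(k-1)-T'(k)$ are nonnegative and sum to $\gamma$.

Put $r(k)=1+|k-a|/\tau$. Up to normalization,
$$\log(p'/p)=(k-a)/\tau^2+\varphi(k)-\varphi(k-1),$$
which is at most $r/\tau$ in modulus. By Lemma 1 the normalizing term is $O(1/\tau)$. So both $|p'/p-1|$ and $|p/p'-1|$ are at most $Ce^{2r}/\tau$.

By Lemma 1, $T(a-A_0\tau)\ge1/2$ for a universal integer $A_0$. Put $k_1=a+A\tau$, and let $a-A_0\tau<k\le k_1$. Split the sum defining $T'(k)$ at $k_1$, and apply the Cauchy–Schwarz inequality beyond $k_1$:

$$T(k-1)=T'(k)+D_k\le\Big(1+\frac{C'_A}{\tau}\Big)T(k)+\frac C\tau\sqrt{T(k_1)}+D_k .$$

Iterating $(A+A_0)\tau$ times gives $1/2\le C''_A\big(\sqrt{T(k_1)}+\gamma\big)$.

For the lower tail, start from $p'((-\infty,k])=p((-\infty,k-1])+D_{k+1}$ and argue in the same way, with $p$ and $p'$ exchanged. □

Clip $\nabla g$ to $[-1/\tau,1/\tau]$. The clipped function rises by $2/\tau$ between $0$ and $L$. So there is $k^*\in\mathcal L$ such that it rises by at least $2/(L+\tau)$ between $k^*$ and $k^*+\tau$. Therefore

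$$\nabla g(k^*+\tau)-\nabla g(k^*)\ge\frac2{L+\tau},\qquad\nabla g(k^*)<\frac1\tau,\qquad\nabla g(k^*+\tau)>-\frac1\tau.\tag{13}$$

Compare the minimizer $a$ with $a\pm1$. By (13), $a<k^*$ implies $a\ge y-2\tau$, and $a\ge k^*+\tau$ implies $a\le y+2\tau$. Thus

$$|a-k^*|\le|y-k^*|+2\tau.\tag{14}$$

Let $w(k)=e^{-D|k-k^*|/\tau}$, and choose $W$ with $W(k+1)-W(k)=w(k)$. Put $\eta=\eta_0\tau/(L+\tau)$ and

$$\Gamma(y)=\inf_\varphi\Big(\tfrac12\gamma+\eta\tau^{-2}\operatorname{Cov}_p(W(k),k)\Big)\ge0 .$$

We claim that, for a large universal $D$ and a small universal $\eta_0\le1/2$,

$$\mathbb E\,\Gamma(k+\theta+\tau\xi)\ge2\eta\,w(k)\qquad(k\in\mathcal L,\ 0\le\theta\le1).\tag{15}$$

Suppose first that $|k-k^*|\ge7\tau$. With a universal probability $c_0>0$, the number $\xi$ points towards $k^*$ and $5\le|\xi|\le6$. Then (14) gives $|a-k^*|\le|k-k^*|-2\tau$. Hence $w\ge e^Dw(k)$ on $[a-\tau,a+\tau]$.

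Apply Lemma 4 with $A=1$, recalling that $p\preceq p'$. Either $\gamma\ge c_1$, or $p$ gives mass at least $c_1$ to each of $(-\infty,a-\tau]$ and $[a+\tau,\infty)$. In the second case, writing the covariance with two independent samples shows that it is at least $4c_1^2\tau^2e^Dw(k)$. So (15) holds if $\eta_0\le c_0c_1/4$ and $2c_0c_1^2e^D\ge1$.

Suppose now that $|k-k^*|<7\tau$. With probability at least $1/2$ we have $|\xi|\le1$, and then $|a-k^*|\le11\tau$. Apply Lemma 4 with $A=12$. Either $\gamma\ge c_{12}$, or the event $\{X\ge k^*+\tau,\ X'\le k^*\}$ has probability at least $c_{12}^2$. By (12) and (13), in both cases

$$\gamma\ge c_{12}^2\,\frac{\tau}{L+\tau}.$$

So (15) holds if $\eta_0\le c_{12}^2/8$. This proves the claim.

*The function $\Phi$.* Restore the site indices and set

$$\Phi(u)=\sum_s\big(u_s-\eta W_s(u_s)\big).$$

Its unit increments are $1-\eta w_s(u_s)\in[1/2,1]$.

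Given the other sites, the law of $u_t$ under $\mu_y$ is $p$, with $\varphi(k)=\sum_iV_{ti}(k-u_i)$. By Holley's inequality, $\mu_{y+\mathbf 1}$ is dominated by the law of $u+\mathbf 1$ for $u\sim\mu_y$. Since conditional means increase with the neighboring values, $\mu_{y+\mathbf 1}(u_t)$ is at most the $\mu_y$-average of the mean of $p'$. In other words,

$$G_t(y)\ge\mu_y(\gamma).$$

The FKG inequality gives $\operatorname{Cov}_{\mu_y}(W_s(u_s),u_t)\ge0$ for $s\ne t$. Applied to the two conditional means, it also gives

$$\operatorname{Cov}_{\mu_y}(W_t(u_t),u_t)\ge\mu_y\big(\operatorname{Cov}_p(W_t(k),k)\big).$$

Combining these inequalities with (4), we find

$$\tau^{-2}\operatorname{Cov}_{\mu_y}(\Phi,u_t)\le1+\delta-\Gamma_t(y_t).$$

Put $\kappa=\frac12\eta e^{-DL/\tau}\ge ce^{-C\beta L}$. If the constant in A1 is small enough, then $\delta\le\kappa$. By (15), the increment (11) is at most

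$$1+\delta-2\eta w_t(u_t)\le1-\eta w_t(u_t)-\kappa\le(1-\kappa)\big(1-\eta w_t(u_t)\big).$$

Thus $(1-\kappa)\Phi-\mathcal K\Phi$ is increasing. □

### E. Proof of Proposition 3

The update $P_s$ for $\mu$ is monotone and reversible, so it preserves increasing densities. Let $\hat\nu$ denote the joint law of $u\sim\nu$ and of $y$ given by (5).

Under $\hat\mu$, let $Q_s$ resample $u_s$ given everything else, and let $\hat P_s$ resample the pair $(u_s,y_s)$. Then

$$\hat\nu\hat P_s=\widehat{\nu P_s},\qquad Q_s\hat P_s=\hat P_s .$$

The kernel $Q_s$ is the update for $\mu_y$. It is monotone in $(u,y)$ and reversible, so $\hat\nu Q_s$ has an increasing density $h$ with respect to $\hat\mu$.

Given the other coordinates, $(u_s,y_s)$ is an increasing function of the two independent real variables $u_s$ and $\xi_s$. Increasing functions of this pair therefore have nonnegative conditional covariance. For bounded increasing $F$,

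$$\widehat{\nu P_s}(F)=\hat\mu(\hat P_sh\cdot\hat P_sF)\le\hat\mu(hF)=(\hat\nu Q_s)(F).$$

Thus $\widehat{\nu P_s}\preceq\hat\nu Q_s$. Iterate along the sequence of sites, using the monotonicity of the $Q_s$, and take the marginal on $u$. □

### F. Proof of Theorem 2

In this appendix constants may depend on $\epsilon$.

*Step 1: a recurrence.* Consider sequences on $\mathbb Z$ with

$$q_{x+1}=q_x+d_x,\qquad d_x=d_{x-1}-e^{q_x}.\tag{16}$$

For a complex solution and $b>0$, induction on $x\ge x_0$ shows that

$$\operatorname{Re}d_{x_0-1}\le-2b,\quad|e^{q_{x_0}}|\le b(1-e^{-b})\quad\Longrightarrow\quad|e^{q_x}|\le|e^{q_{x_0}}|\,e^{-b(x-x_0)}.\tag{17}$$

Indeed, the total change of slope is at most $b$. The recurrence is invariant under $q_x\mapsto q_{-x}$, so the same statement holds to the left.

For a real solution the slopes decrease. They cannot stay nonnegative, since $e^{q_x}$ would then be bounded below as $x\to+\infty$. Hence $d_x$ has a finite negative limit at $+\infty$, and likewise a finite positive limit at $-\infty$. Write these limits as $h-\beta$ and $h+\beta$.

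Then $p_x=e^{q_x}/2\beta$ is a probability on $\mathbb Z$. Its upper tail $T(x)=p([x,\infty))$ satisfies

$$\log(p_{x+1}/p_x)=h+\beta\big(2T(x+1)-1\big).\tag{18}$$

By (17), $h$ is a real-analytic function of $(q_0,d_0)\in\mathbb R^2$. It is not identically zero: if $e^{q_0}=A$ and $d_0=-2A/3$, then $h=-A/6+o(1)$ as $A\to\infty$.

Parametrize the initial data by $e^{q_0}=2\lambda^2$ and $d_0=\chi\lambda^2$, with $\lambda>0$. Fix a real $\chi$ for which the analytic function $\lambda\mapsto h(\lambda)$ is not identically zero.

*Step 2: a lower bound on $|h|$.* Choose $\vartheta<\pi/2$ with $\pi/(2\vartheta)<1+\epsilon/4$. Let $\lambda$ be small and complex, with $|\arg\lambda|\le\vartheta$.

In the variables $Q=q-q_0$ and $P=d/\lambda$, (16) is a consistent Euler scheme with step $\lambda$ for

$$Q'=P,\qquad P'=-2e^Q,\qquad Q(0)=P(0)=0,$$

with initial error $O(|\lambda|)$. The solution is $e^Q=\cosh^{-2}t$, $P=-2\tanh t$. It has no singularity in the sector, and $(e^Q,P)\to(0,-2)$ there as $|t|\to\infty$.

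The scheme converges uniformly on bounded parts of the sector. So (17) applies at $x_0=\lceil t_0/|\lambda|\rceil$, for a fixed large $t_0$, with $b=\frac12|\lambda|\cos\vartheta$. The same holds to the left, and we obtain

$$|e^{q_x}|\le C|\lambda|^2e^{-c|\lambda||x|}\qquad(x\in\mathbb Z).\tag{19}$$

It follows that

$$h=d_0+\tfrac12\Big(\sum_{x\le0}e^{q_x}-\sum_{x\ge1}e^{q_x}\Big)$$

is bounded and holomorphic in the sector near $0$. It also follows that $\beta\sim2\lambda$ for real $\lambda\to0$.

In the variable $z=\lambda^{-\pi/(2\vartheta)}$, the function $h$ is bounded, holomorphic and not identically zero on a right half-plane. By the Phragmén–Lindelöf principle, it cannot decay faster than every exponential along the real axis. Hence there are arbitrarily small $\lambda>0$ with

$$|h|\ge\exp(-\lambda^{-1-\epsilon/4}).\tag{20}$$

*Step 3: slow mixing.* Fix such a $\lambda$. Reflecting if necessary, assume $h<0$. Translate $p$ by $O(1/\lambda)$ so that $T(1)\ge9/10$. Put

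$$X=\lceil\lambda^{-2-\epsilon/2}\rceil,\qquad L=2X+1,\qquad\eta=\min\big(|h|/4\beta,\ 1/10\big),$$

and relabel the grey levels as $-X,\dots,X$. Let $\tilde p$ be $p$ conditioned on this range. For small $\lambda$, (19) and (20) give

$$L\le\beta^{-2-\epsilon},\qquad d_{\rm TV}(p,\tilde p)\le\eta/2,\qquad X/\sigma^2\le|h|/2 .$$

Let $\hat T_s$ be the upper tail of the empirical distribution of the sites other than $s$. The conditional law $\pi_s$ at $s$ satisfies

$$\log\frac{\pi_s(x+1)}{\pi_s(x)}=-\frac{x+1/2}{\sigma^2}+\beta\big(2\hat T_s(x+1)-1\big).$$

If $\hat T_s\ge T-\eta$, this is at least (18), and so $\tilde p\preceq\pi_s$.

Run an auxiliary chain that starts from independent $\tilde p$ variables and redraws each chosen site from $\tilde p$. Use the same sites and uniform numbers as for the top chain. The top chain stays above it as long as the auxiliary chain satisfies $\hat T_s\ge T-\eta$ for all $s$. By Hoeffding's inequality, this condition fails at a given time with probability at most $nLe^{-(n-1)\eta^2/2}$.

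Take $c'=\eta^2/8$. With probability tending to one, a majority of the sites of the top chain stay positive for $e^{2c'n}$ updates. By symmetry, the same holds with negative values for the bottom chain, and $\mu$ gives a positive majority probability at most $1/2$. Both lower bounds follow. □
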